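# The Equivalence Problem for C-Deterministic Context-free Grammars Is Decidable

Claude

*Autonomous unpublished manuscript*

A context-free grammar is *context-deterministic* (*c-deterministic*) if every context of a nonterminal admits exactly the strings which that nonterminal derives. Shirakawa and Yokomori introduced these grammars for learning from membership and equivalence queries. We show that the equivalence of two c-deterministic grammars is decidable, with no restriction on ambiguity, on recursion or on the form of the rules. Hence a minimally adequate teacher for this class, in Angluin's original sense, can be realized by an algorithm. The result includes Bird's theorem on deterministic two-tape automata, and it applies to languages that are neither deterministic nor congruential.

## 1. Introduction

In learning from queries, part of the work of inference is handed to a teacher. Angluin's *minimally adequate teacher* (MAT) says whether a string belongs to the target language and whether a conjecture is correct (Ref. 1)). For finite automata both answers are easy to compute. For context-free grammars the second is not computable at all. A learning theorem for a subclass of grammars therefore raises a further question: can its teacher be an algorithm?

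Two subclasses are defined by the relation between strings and their contexts. In the *c-deterministic* grammars of Shirakawa and Yokomori (Ref. 14)), a nonterminal is determined by any one of its contexts. In Clark's *congruential* grammars (Ref. 4)), all strings derived from a nonterminal have the same contexts. Kanazawa and Kappé (Ref. 10)) proved that equivalence is decidable for congruential grammars, extending the results on NTS and pre-NTS grammars in Refs. 12), 2). They reduce the problem to the equivalence of deterministic pushdown automata, which is decidable (Ref. 13)). For c-deterministic grammars, as far as we know, only subclasses have been settled, such as the linear grammars that correspond to deterministic two-tape automata (Refs. 3), 5)).

In this paper, we prove that equivalence is decidable for the whole class of c-deterministic grammars.

To see the difficulty, consider the following two grammars.

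$G_1$: $S\to aB\mid bA$, $\quad A\to a\mid aS\mid bAA$, $\quad B\to b\mid bS\mid aBB$

$G_2$: $S\to ab\mid ba\mid aSb\mid bSa\mid SS$

Both generate the nonempty strings with equally many $a$'s and $b$'s. Both are ambiguous. Both are c-deterministic, since a context prescribes exactly the difference between the two counts. On $a^nb^na^nb^n$, the first can treat the two halves separately, while the second can match the first block with the last. Thus two derivations of one string may consume its two ends at unrelated speeds, and no bound on the distance between them can be assumed.

Our proof follows a shortest distinguishing string inward from both ends. We show that the two derivations can always be continued, that they cannot come close to each other, and that they can nevertheless be steered toward each other. This rules out a very long shortest distinguishing string.

Three ingredients come from work on deterministic automata. One is to follow a shortest counterexample and exploit its decreasing length (see Ref. 8)). Another is to exchange a configuration for an equivalent one that is better aligned with its opponent, in the spirit of Refs. 15), 5). The third is to obtain decidability from the completeness of a proof system (Ref. 13)). What has to be added here is a way to handle ambiguous rules whose constituents are unbounded at both ends of the string.

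Section 2 fixes notation. Section 3 studies the products of languages that c-deterministic rules define. The algorithm is given in Section 4.1 and proved correct in Section 4.2. Section 5 relates the result to other classes and problems.

## 2. Preliminaries

### 2.1 Definitions and Notation

For the basic theory of grammars, see Ref. 7). The empty string is $\lambda$, and $|w|$ is the length of $w$. As in Ref. 14), languages are compared modulo $\lambda$. Accordingly, we define the *derivative* of a language $K$ by

$$x\backslash K/z=\{y\in\Sigma^+\mid xyz\in K\},$$

and omit $x$ or $z$ when it is empty.

A grammar $G=(N,\Sigma,P,S)$ is always context-free, $\lambda$-free and without useless nonterminals. We write $L(\alpha)$ for the set of terminal strings derived from $\alpha\in(N\cup\Sigma)^*$. The *size* of $G$ is the total length of its rules.

A MAT for a class of grammars holds a grammar $G$ of the class. It answers *membership queries* "$w\in L(G)$?". It also answers *equivalence queries* "$L(H)=L(G)$?" for $H$ in the class, giving a counterexample when the answer is no. An *extended* MAT accepts an arbitrary grammar $H$.

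### 2.2 Nonstandard Strings

Let PA be first-order Peano arithmetic, with strings and derivations coded as usual (Ref. 6)). We use Gödel's completeness theorem: *a sentence that is not provable in PA is false in some model of PA.*

Let $M$ be a model of PA. A number of $M$ is *standard* if it is one of $0,1,2,\dots$. A string of $M$ is standard if its length is, so the standard strings are the ordinary ones. For a fixed grammar without unit rules $A\to B$, we need only the following facts about $M$.

1. The elementary laws of concatenation and length hold.
2. A string is in $L(A)$ iff it is in $L(X_1)\cdots L(X_m)$ for some rule $A\to X_1\cdots X_m$. In particular, membership of a standard string has its ordinary meaning.
3. Every nonempty set of strings that is definable in $M$, possibly with parameters, has a shortest member.

Being standard is not a definable property, and we never apply fact 3 to a set described by means of it. The word "finite" always has its ordinary meaning. The set of standard members of $K$ is denoted by $K^\circ$.

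## 3. c-Deterministic Grammars and Boxes

A grammar $G$ is *c-deterministic* iff $L(A)=x\backslash L(G)/z$ whenever $S\Rightarrow^*xAz$ with $x,z\in\Sigma^*$. This is equivalent to the following condition on rules.

**(C)** *If $A\to\alpha B\beta$ is a rule with $B\in N$, and $u\in L(\alpha)$, $v\in L(\beta)$, then $u\backslash L(A)/v=L(B)$.*

Indeed, (C) follows by comparing $S\Rightarrow^*xAz$ with $S\Rightarrow^*xuBvz$. The converse follows by applying (C) along a path of a derivation tree. Under (C), a unit rule $A\to B$ implies $L(A)=L(B)$. Hence the usual elimination of unit rules preserves (C).

A *box* of a language $K\subseteq\Sigma^+$ is a finite sequence $E=(E_1,\dots,E_m)$ of nonempty subsets of $\Sigma^+$, called *sides*. Each side is declared *fixed* or *free*, and we require the following.

- A fixed side consists of a single letter.
- $E_1\cdots E_m\subseteq K$.
- If $E_k$ is free and $e_l\in E_l$ for all $l\ne k$, then $e_1\cdots e_{k-1}\backslash K/e_{k+1}\cdots e_m=E_k$.

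The box *covers* the strings in $E_1\cdots E_m$. A *sample* of it is a tuple $(e_1,\dots,e_m)$ with $e_k\in E_k$, together with the declarations of the sides. Note that $K$ and one sample determine the box. Condition (C) says that every rule for $A$ is a box of $L(A)$, with its terminals as fixed sides and its nonterminals as free sides.

**Lemma 1** *Let $E$ be a box of $K$ with $m$ sides. Then $x\backslash(E_1\cdots E_m)/z$ is the set covered by at most $m^2$ boxes of $x\backslash K/z$. They are the sequences with nonempty sides of the form*

$$(x'\backslash E_f,\ E_{f+1},\dots,E_{l-1},\ E_l/z')\quad(f<l)\qquad\text{or}\qquad(x'\backslash E_f/z')\quad(f=l),$$

*where $x\in E_1\cdots E_{f-1}x'$ and $z\in z'E_{l+1}\cdots E_m$, and the sides inherit their declarations.*

*Proof.* Each such sequence is a box, directly by the definition. If $xyz\in E_1\cdots E_m$, take for $f$ and $l$ the first and last factors that meet $y$. The resulting box covers $y$.

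It remains to see that $f$ and $l$ determine the box. If $f=l$, the only side is the fixed letter or all of $x\backslash K/z$. Let $f<l$, and let $(x',z')$ and $(x'',z'')$ be two choices. Then $(x'',z')$ also gives a box. Replacing $x'$ by $x''$ affects only the first side. That side is either the fixed letter or is determined by the other sides, so it does not change. The same holds for replacing $z'$ by $z''$. □

This proof is equally valid in $M$, for strings $x,z$ of any length. The next lemma concerns ordinary languages only.

**Lemma 2** *For every language $K$ and integer $b\ge0$ there is an integer $\mu(K,b)\ge1$ with the following property. Suppose that a family of at most $b$ boxes of $K$ covers all strings of $K$ of length at most $\mu(K,b)$. Then it has a subfamily which covers $K$, and in which every box covers a string of length at most $\mu(K,b)$.*

*Proof.* Only finitely many boxes of $K$ cover a given string, since a sample determines a box. We build a finite tree of families, with the empty family as its root. At a family that does not cover $K$, select an uncovered string of $K$. If the family has fewer than $b$ boxes, form its children by adding, in all possible ways, one box that covers the selected string. Let $\mu(K,b)$ bound the lengths of all selected strings.

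Given a family as in the statement, we can descend from the root through its subfamilies until we reach one that covers $K$. □

For the rest of this section, fix a finite set $P$ of rules without unit rules, and a model $M$ in which they satisfy (C). Languages are taken in $M$. Let $r\ge2$ bound the lengths of the right-hand sides.

A *term* is a triple $U=(x,A,z)$, where $A$ is a nonterminal and $x,z$ are standard strings, called the *left* and *right buffers*. Its *size* is $|xz|$, and its language is $L(U)=x\backslash L(A)/z$. There are finitely many terms of each size.

Applying Lemma 1 to the rules for $A$ gives at most $|P|r^2$ boxes that together cover $L(U)$. We call them the *boxes of $U$*. Each of their free sides is the language of a term no larger than $U$. If such a side is the only side of its box, that term is strictly smaller, because there are no unit rules.

**Lemma 3** *Let $U$ be a term and $y\in L(U)$. Let $\mathcal B$ be a finite family of definable boxes. Assume that each is a box of a definable language which agrees with $L(U)$ up to length $|y|+n$, for every standard $n$. If $\mathcal B$ covers $L(U)^\circ$, then it covers $y$.*

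*Proof.* Suppose not. We may take $y$ to be a shortest uncovered string of $L(U)$, and it is nonstandard. Let $b$ be the sum of the squares of the numbers of sides of the boxes in $\mathcal B$. Let $\mu$ be the maximum of $\mu(L(U')^\circ,b)$ over the terms $U'$ no larger than $U$.

Consider the factorizations $y=xy'z$ such that $|y'|>\mu$ and $x\backslash L(U)/z=L(U')$ for one of these terms $U'$. There is one, namely $y'=y$. Choose one with $|y'|$ least, and then with $U'$ smallest.

We claim that $|y'|\le r\mu$. Otherwise, factor $y'$ along a box of $U'$. Some factor is longer than $\mu$, so its side is free. That factor and its side give a shorter $y'$ or a smaller $U'$, which is impossible. Thus $y'$ is standard.

Apply Lemma 1, with $x$ and $z$, to the members of $\mathcal B$. We get at most $b$ boxes, of languages whose standard part is $L(U')^\circ$. Keep those which cover a standard string, and restrict their sides to standard strings. They become boxes of $L(U')^\circ$.

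If $y''\in L(U')$ and $|y''|\le\mu$, then $xy''z$ is in $L(U)$ and is shorter than $y$. It is therefore covered by $\mathcal B$, so the new boxes cover $y''$. By Lemma 2 they cover $y'$ as well. Hence $\mathcal B$ covers $y$, a contradiction. □

Taking $\mathcal B$ empty, we see that *a nonempty $L(U)$ contains a standard string.*

## 4. Main Results

### 4.1 Deciding Equivalence

Given $G_1$ and $G_2$, eliminate their unit rules and make their nonterminals disjoint. Let $P$ be the union of the two sets of rules, and let $S_1,S_2$ be the start symbols. Let $\Phi$ be the arithmetical sentence

"if $P$ satisfies (C), then $L(S_1)=L(S_2)$".

The algorithm *EQ* is as follows.

> **Input:** grammars $G_1$ and $G_2$.
>
> **Procedure:** for $n=1,2,\dots$ do
>
> 1. **if** some string of length $n$ is in exactly one of $L(G_1)$ and $L(G_2)$, **then** output it and halt;
> 2. **if** $n$ codes a proof of $\Phi$ in PA, **then** output *yes* and halt.

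The theorems of PA are true, so any output on c-deterministic grammars is correct. The whole problem is to show that *EQ* halts.

### 4.2 The Termination and Correctness of *EQ*

Suppose that *EQ* does not halt. Then $\Phi$ is unprovable, so there is a model $M$ in which (C) holds and $L(S_1)\ne L(S_2)$. Let $w$ be a shortest string of $M$ in the symmetric difference. Since step 1 never succeeds, $w$ is nonstandard. We keep $M$ and $w$ fixed through Lemma 11, where we reach a contradiction.

**(1) Tokens and their moves**

A *point* is a pair $p=(i(p),j(p))$ of standard natural numbers, called its *column* and its *row*. Points are ordered componentwise, and $\|p\|=i(p)+j(p)$. Let $w_p$ be $w$ with its first $i(p)$ and last $j(p)$ letters removed. It is still nonstandard. Write $w=x_pw_pz_p$.

A term $U$ *fits* at $p$ if $L(U)$ agrees with $x_p\backslash L(S_1)/z_p$ on all strings shorter than $w_p$. By the choice of $w$, we could equally use $S_2$ here. A *token* is a term together with a point where it fits. Its *colour* is 1 if $w_p\in L(U)$, and 0 otherwise. When no confusion arises, we denote a token by its term or by its point.

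A token of size 0 is called a *station*. The two start symbols are stations of opposite colours at $(0,0)$.

A token at $p$ can be *shifted* to any $q\ge p$: if $w_p=x'w_qz'$ with $|x'|=i(q)-i(p)$, replace $(x,A,z)$ by $(xx',A,z'z)$. The result is a token of the same colour. In particular, every point carries a token of colour 1. By the remark after Lemma 3, the language of that token contains a standard string. Hence so does the language of every token.

A *move* from $p$ to $p'\ge p$ has two parts. First, shift the token to $p'$, where it must take the form $(ux',A,z'v)$ for some rule $A\to\alpha B\beta$ with $u\in L(\alpha)$ and $v\in L(\beta)$. Then replace it by $(x',B,z')$. We allow no unnecessary shifting: $x'=\lambda$ if $i(p')>i(p)$, and $z'=\lambda$ if $j(p')>j(p)$.

The following properties are immediate from (C) and the form of the boxes in Lemma 1.

- A move yields a token of the same colour and lengthens neither buffer. So stations move to stations.
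- A move strictly increases $\|p\|$ minus the size. So $\|p\|\to\infty$ along any infinite sequence of moves.
- If a shift of a token has a move to $q$, then the token itself has a move to some point $\le q$.
- **(M)** Let $E$ be a box of a token at $p$, let $E_k$ be free, and let $w_p=y_1\cdots y_m$. If $y_l$ is standard and lies in $E_l$ for every $l\ne k$, then the token has a move to a point $\le p+(|y_1\cdots y_{k-1}|,|y_{k+1}\cdots y_m|)$.

A statement holds for *far* points if it holds whenever $\|p\|$ exceeds some threshold. The threshold may depend on $M$, $w$ and the numerical parameters of the statement.

Reversing all strings and rules exchanges columns with rows. So every statement below also has a *transposed* form.

**Lemma 4**

(a) *Suppose that $U$ and $V$ fit at $p$, that $V$ fits at $q$, and that $\|q\|>\|p\|$. Then $U$ fits at $q$, with the colour of $V$ there.*

(b) *For each $s$, two far tokens of opposite colours and of size at most $s$ differ by more than $s$ in some coordinate.*

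(c) *For each $s$ there is a $\sigma$ with the following property. Suppose that a far point carries a token $V$ of size at most $s$, and also some token with empty left buffer. Then it carries a token of the colour of $V$, with empty left buffer and of size at most $\sigma$.*

*Proof.* (a) The languages $L(U)$ and $L(V)$ agree below length $|w_p|$, and $|w_q|<|w_p|$.

(b) Otherwise, shift both tokens to the componentwise maximum of their points. Their sizes are then at most $3s$. By (a), each of the finitely many pairs of such terms fits with opposite colours for at most one value of $\|p\|$.

(c) For each $V$ for which the situation ever occurs, fix one occurrence, and the term with empty left buffer found there. Let $\sigma$ bound the sizes of these finitely many terms, and apply (a). □

**(2) The existence of moves**

**Lemma 5** *For each $s$ there is a $\kappa(s)$ with the following property. If a far point $q$ carries a token $V$ of size at most $s$, then every token $U$ of the opposite colour at $q$ has a move to a point $\le q+(\kappa(s),\kappa(s))$.*

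Neither $\kappa(s)$ nor the threshold depends on the size of $U$.

*Proof.* Let $\kappa=\kappa(s)$ be the maximum of $\mu(L(V)^\circ,|P|r^2)$ over the terms $V$ of size at most $s$.

Given $q$, $V$ and $U$, we have $L(U)^\circ=L(V)^\circ$. By Lemma 2, this set is covered by a family of boxes of $U$, each of which has a sample of total length at most $\kappa$. By Lemma 3, this family covers all of $L(U)$. Choose such a sample for each of its boxes. Label the triple $(q,V,U)$ by $V$ and the set of chosen samples. There are finitely many labels.

Suppose that the lemma fails at infinitely many points. Then there are failing triples $(q_0,V,U_0)$ and $(q,V,U)$ with the same label and with $\|q_0\|<\|q\|$. By Lemma 4(a), $U_0$ fits at $q$ with the colour of $V$. So exactly one of $L(U)$ and $L(U_0)$ contains $w_q$.

Factor $w_q=y_1\cdots y_m$ along a chosen box $E$ of that language, with chosen sample $(e_1,\dots,e_m)$. The other term has a box $E'$ with the same sample. On fixed sides, $y_k\in E'_k$. On a free side, $y_k\in E'_k$ provided that the test string

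$$e_1\cdots e_{k-1}\,y_k\,e_{k+1}\cdots e_m$$

is shorter than $w_q$, because the two languages agree on such strings.

Since $E'$ does not cover $w_q$, the test string for some free side $k$ is not shorter than $w_q$. Hence $\sum_{l\ne k}|y_l|\le\kappa$. The factors $y_l$ with $l\ne k$ are then standard, so each lies in both $E_l$ and $E'_l$. By (M), $U$ has the required move, a contradiction. □

Let $q$ be a far token of size at most $s$, and let $o\le q$ be any token of the opposite colour. Apply Lemma 5 to the shift of $o$ to $q$, move $o$ accordingly, and repeat as long as it remains $\le q$. We arrive at a token $o'$ with

$$o\le o'\le q+(\kappa(s),\kappa(s)),\qquad o'\not\le q.$$

We call this *pushing $o$ past $q$*.

**Lemma 6** *Of any two tokens of opposite colours, at least one has a move.*

*Proof.* Shift both tokens to a common point $p$. Call the resulting terms $U$ and $V$, where $y=w_p$ lies in $L(U)-L(V)$. Suppose that $U$ has no move. Factor $y=y_1\cdots y_m$ along a box $E$ of $U$. By (M), at least two factors are nonstandard. So $|y|-|y_k|$ is nonstandard for every $k$.

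A *double factorization* is a string factored both along $E$ and along some box $F$ of $V$. The two sets of cuts together divide it into nonempty *pieces*. Its *pattern* consists of $F$ and the two groupings of the pieces into factors. There are finitely many patterns.

A piece is *fixed* if it is a factor on a fixed side of $E$ or $F$. A *substitute* for a piece is a nonempty string which, put in its place, gives a double factorization with the same pattern. The following three facts hold as long as all strings formed are shorter than $y$.

(i) *If replacing a non-fixed piece by a nonempty string keeps the whole string in $L(U)$ or in $L(V)$, then the replacement is a substitute.*

The new string lies in both languages, and the piece lies within a free side of each box. So the claim follows from the definition of a box.

(ii) *Substitutes for distinct pieces may be inserted simultaneously.*

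Use induction on the number of changed pieces. Two of them are separated by a cut, say a cut of the $E$-factorization. Then each $E$-factor contains fewer changed pieces than the whole, and lies in its side by the induction hypothesis. So the whole string is in $L(U)$. It differs in one piece from a double factorization, and (i) applies. A cut of the $F$-factorization is treated in the same way.

(iii) *If $g$ and $g'$ are standard double factorizations with the same pattern, then each piece of $g'$ is a substitute for the corresponding piece of $g$.*

Change $g$ into $g'$ one piece at a time, from left to right. The piece just changed ends a factor of one of the two factorizations, and this factor is now a factor of $g'$. The other factors of that factorization are untouched in this step. So by (i), each step inserts a substitute. By (ii), applied in both directions, such a step does not alter the standard substitutes of the other pieces. This proves (iii).

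For each pattern $\pi$ that has a standard double factorization, fix one and call it $g_\pi$. Let $E_k$ be free, and let $x$ and $z$ be the parts of $g_\pi$ before and after its $k$th $E$-factor. Lemma 1, applied to the box $F$ of $\pi$, gives a box $D_{\pi,k}$ of $x\backslash L(V)/z$ that has the pieces of this factor as a sample. Since $|y|-|y_k|$ is nonstandard, $x\backslash L(V)/z$ agrees with $x\backslash L(U)/z=E_k$ up to length $|y_k|+n$, for every standard $n$.

Recall that $E_k$ is the language of a term. Apply Lemma 3 to those boxes $D_{\pi,k}$ which do not cover $y_k$. We obtain a standard $a_k\in E_k$ such that, for every $\pi$,

$$D_{\pi,k}\text{ covers }a_k\ \Longrightarrow\ D_{\pi,k}\text{ covers }y_k.$$

On fixed sides put $a_k=y_k$.

The standard string $a_1\cdots a_m$ is in $L(U)$, hence in $L(V)$. So it has a double factorization with $E$-factors $a_1,\dots,a_m$. Let $\pi$ be its pattern and $F$ its box. By (iii), $D_{\pi,k}$ covers $a_k$ for every free side $E_k$, and therefore covers $y_k$. In view of (i), this divides $y$ into pieces, each of which is a substitute for the corresponding piece of $g_\pi$.

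Group these pieces as $\pi$ prescribes for $F$, obtaining $y=y'_1\cdots y'_{m'}$. Whenever $|y|-|y'_l|$ is nonstandard, (ii) applies to the pieces of $y'_l$ and gives $y'_l\in F_l$. Since $y\notin L(V)$, the difference $|y|-|y'_l|$ must be standard for some $l$. All the other factors are then standard and lie in their sides. The side $F_l$ is free, since $y'_l$ is not a single letter. By (M), $V$ has a move. □

**(3) The relative position of two tokens**

**Lemma 7** *For each $s$, the following holds for far $p$. Suppose that a token $p$ of size at most $s$ reaches $p'$ by zero or more moves, all of which end in rows $\ge j(p')-s$. Then no station $o$ of the opposite colour satisfies*

$$p\le o\le p'+(s,s)\quad\text{and}\quad j(o)\ge j(p').$$

*Proof.* Suppose that there are infinitely many such $o$. By Lemma 4(b), we may assume that $i(o)<i(p')$ for all of them. Then one of the moves starts at a point $\le o$ and ends in a column beyond $i(o)$. Let it use the rule $A\to X_1\cdots X_kB\beta$.

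Shift the token that makes this move to $o$. It becomes $U=(x,A,z'v)$, where $v\in L(\beta)$ and $|z'|\le3s$. Moreover, $xt\in L(X_1\cdots X_k)$ for some nonempty standard prefix $t$ of $w_o$. By (C),

$$t\backslash L(U)=L(B)/z'.$$

Write $xt=u_1\cdots u_k$ with $u_l\in L(X_l)$, and let $u_f$ contain the first letter of $t$. Thus

$$x=u_1\cdots u_{f-1}x',\qquad u_f=x't',\qquad t=t'u_{f+1}\cdots u_k.$$

Label this instance by the nonterminal of the station $o$, the rule, $k$, $f$ and $z'$. There are finitely many labels.

Take two instances with the same label, at points $o_0$ and $o$ with $\|o_0\|<\|o\|$. Mark the data of the first by the subscript 0. By Lemma 4(a), $U_0=(x_0,A,z'v_0)$ fits at $o$ with the colour of the station. This is opposite to the colour of $U$.

We claim that $x'_0t'\in L(X_f)$. If $X_f$ is a terminal, then $x'_0=x'=\lambda$ and the claim is clear. Otherwise, choose a standard $y\in t\backslash L(U)$, which is possible because this set is the language of a token. The standard string $ty$ is in $L(U)$, hence in $L(U_0)$. That is,

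$$x_0\,t'\,u_{f+1}\cdots u_k\,(yz')\,v_0\in L(A),$$

where $x_0\in L(X_1\cdots X_{f-1})\,x'_0$ and $yz'\in L(B)$. Condition (C), applied to $X_f$, proves the claim.

It follows that $x_0t\in L(X_1\cdots X_k)$. Hence $t\backslash L(U_0)=L(B)/z'=t\backslash L(U)$. Since $w_o$ begins with $t$, the terms $U_0$ and $U$ have the same colour at $o$, a contradiction. □

Picture columns as increasing to the right and rows as increasing upward. Let $o$ be a station and $p$ a token of the opposite colour. We say that

- $o$ *supports* $p$ *within* $d$ if $j(o)\le j(p)$ and $i(p)\le i(o)\le i(p)+d$;
- $o$ *flanks* $p$ *within* $d$ if $i(o)\le i(p)$ and $j(p)\le j(o)\le j(p)+d$.

So a supporting station lies roughly below $p$, and a flanking station lies roughly to its left. Transposition exchanges the two notions. The next lemma says that a supporting station can follow any moves.

**Lemma 8** *For each $s$, the following holds for far $p$. Suppose that a token $p$ of size at most $s$ reaches $p'$ by moves. Let $o$ be a station of the opposite colour with $j(o)\le j(p)$ and $i(o)\ge i(p)$. Then $o$ reaches, by zero or more moves, a station $o'$ with*

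$$j(o')\le j(p'),\qquad i(p')\le i(o')\le\max\{i(o),\ i(p')+\kappa(s)\}.$$

*Proof.* By induction, it suffices to treat one move. If $i(o)\ge i(p')$, take $o'=o$. Otherwise $o\le p'$, and we push $o$ past $p'$ to obtain $o'$. If $j(o')\ge j(p')$, then $p\le o'$, contrary to Lemma 7. So $j(o')<j(p')$, and hence $i(p')<i(o')\le i(p')+\kappa(s)$. □

**Lemma 9** *For every point $(I,J)$ and each colour, there is a station $\ge(I,J)$ of that colour.*

*Proof.* We first show that every token has a move. Suppose that a token $q$ has none. By Lemma 6, every token of the opposite colour has one, so there are arbitrarily far stations of that colour. Shift such a station to the componentwise maximum of its point and $q$. Its size is then at most $\|q\|$. Lemma 5 gives a move of $q$, a contradiction.

Now suppose that colour $c$ has no station $\ge(I,J)$. Move its station at the origin forever. One coordinate stays bounded. Transposing if necessary, we may assume that the rows stay below $J$ and the columns tend to infinity.

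Take one of these stations in a sufficiently large column $i\ge I$, and shift it to $(i,J)$. Push the other station at the origin past this token, obtaining $o$. By Lemma 4(b), $i(o)<i$. Hence $J<j(o)\le J+\kappa(J)$.

The shift of $o$ to $p=(i,j(o))$ has empty right buffer. By the transposed Lemma 4(c), $p$ carries a token of colour $c$ with empty right buffer. Its size is at most a constant $\sigma$ that does not depend on $i$. Move this token forever.

If it ever leaves column $i$, both its buffers are then empty, so it is a station $\ge(I,J)$. Therefore it stays in column $i$, and its rows tend to infinity. By the transposed Lemma 8, starting from $o$, it is always flanked within $\kappa(\sigma)$. The flanking stations lie in columns $0,\dots,i$. This contradicts Lemma 4(b). □

**(4) Steering the two colours together**

The next lemma lets a station gain as many columns as we wish, while its gain in rows has a bound that does not depend on that number.

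**Lemma 10** *For all $d$ and $e$, the following holds for far stations $p$. Suppose that $p$ is supported within $e$ by $o$, and that $p$ flanks a station $q$ within $d$. Then there is a station $p'\ge p$ of the colour of $p$ such that*

1. $i(p')>i(p)+e$;
2. *$p'$ flanks $q$ within $d+\kappa(d)$;*
3. *$p'$ is supported within $\kappa(0)$ by a station that $o$ reaches by moves.*

*Proof.* Shift $p$ to $p+(e,0)$, and push $o$ past this token to obtain $o_1$. Since $i(o_1)\ge i(p)$, Lemma 4(b) gives $j(o_1)<j(p)$. Hence

$$i(p)+e<i(o_1)\le i(p)+e+\kappa(e).$$

Shift both $p$ and $o_1$ to $t=(i(o_1),j(p))$. The first has size at most $e+\kappa(e)$, and the second has empty left buffer. By Lemma 4(c), there is a token at $t$ of the colour of $p$, with empty left buffer and with size bounded in terms of $e$. We now use $t$ for this token.

Lemma 4(b), applied to $p$ and $q$, gives $i(q)>i(t)$. Shift $q$ to $(i(q),j(p))$, where its size is at most $d$. Push $t$ past it to obtain $p'$. Lemma 4(b), applied to $p'$ and $q$, gives $i(p')<i(q)$. Hence

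$$j(p)<j(p')\le j(p)+\kappa(d).$$

The row has increased, so the right buffer of $p'$ is empty. The left buffer has remained empty. Thus $p'$ is a station, and conditions 1 and 2 hold.

Finally, $o_1\le p'$. Push $o_1$ past $p'$ to obtain $o'\le p'+(\kappa(0),\kappa(0))$. All moves from $t$ to $p'$ end in rows $\ge j(p')-\kappa(d)$, and $i(o')\ge i(t)$. So Lemma 7 excludes $j(o')\ge j(p')$. Therefore $o'$ supports $p'$ within $\kappa(0)$. □

**Lemma 11** *The algorithm EQ halts on every pair of grammars.*

*Proof.* We continue to assume that it does not. Put

$$d_0=\kappa(0),\qquad d_1=d_0+\kappa(d_0),\qquad d_2=d_1+\kappa(d_1).$$

The preceding lemmas will be used with finitely many values of their parameters. Let $T$ exceed all the corresponding thresholds, including those of the transposed forms.

A *configuration* is a pair of stations $(p,q)$ such that $j(p)\ge T$, $p$ flanks $q$ within $d_0$, and $p$ is supported within $d_0$ by some station. A set of columns is *admissible* for $(p,q)$ if

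- its members lie between $i(p)$ and $i(q)$, inclusive;
- any two of them differ by more than $d_1$;
- each contains a station of the colour of $p$ in some row $\ge j(p)$.

The *weight* of $(p,q)$ is the largest cardinality of an admissible set. We show that a configuration exists, and that every configuration yields one of smaller weight. This is impossible.

*Existence.* By Lemma 9, take a station $q\ge(T,T)$. Push the station of the opposite colour at the origin past $q$. By Lemma 4(b), the result $p$ is not $\ge q$. So it supports or flanks $q$ within $d_0$. Transposing the whole argument if necessary, we may assume that it flanks $q$.

Now push the station at the origin whose colour is opposite to that of $p$ past $p$. If the result supports $p$, then $(p,q)$ is a configuration. Otherwise it flanks $p$ within $d_0$, from a strictly smaller column and a larger row. In that case, repeat this step with the new station and $p$ in place of $p$ and $q$. The columns cannot decrease forever, so we reach a configuration.

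*Descent.* Let $(p,q)$ be a configuration. Apply Lemma 10 twice with $e=d_1$, first with $d=d_0$ and then with $d=d_1$. We obtain stations $p\le p_1\le p_2$ of one colour, with

$$i(p_1)>i(p)+d_1,\qquad i(p_2)>i(p_1)+d_1.$$

The station $p_2$ is supported within $d_0$, and it flanks $q$ within $d_2$.

By Lemma 9, there are stations $\ge(i(q),j(p_2))$ of the colour of $p$. Let $p^*$ be one whose column is least. Push $q$ past $p^*$ to obtain $q_1$, so that $i(q_1)\le i(p^*)+d_0$. By the transposed Lemma 8, $p_2$ reaches by moves a station $p_3$ with

$$i(p_3)\le i(q_1),\qquad j(q_1)\le j(p_3)\le\max\{j(p_2),\ j(q_1)+d_0\}.$$

There are two cases.

- Suppose that $j(q_1)>j(p^*)$. Then $j(q_1)>j(p_2)$, so $p_3$ flanks $q_1$ within $d_0$. Put $(p',q')=(p_3,q_1)$.
- Suppose that $j(q_1)\le j(p^*)$. Then $q_1$ supports $p^*$ within $d_0$, and it is flanked by $p_3$ within $d_2$. Apply the transposed Lemma 10 to $q_1$, with $d=d_0$ and $e=d_2$. We obtain a station $q'$ that supports $p^*$ within $d_1$. It is flanked within $d_0$ by a station $p'$ that $p_3$ reaches by moves.

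In both cases, $p'$ flanks $q'$ within $d_0$, and $i(q')\le i(p^*)+d_1$. Also, $p'$ is reached from $p_2$ by moves, so it is supported within $d_0$ by Lemma 8. Thus $(p',q')$ is a configuration, and $p'\ge p_2$.

Take a largest admissible set for $(p',q')$. By the choice of $p^*$, its members beyond $i(q)$ lie between $i(p^*)$ and $i(p^*)+d_1$. So there is at most one such member. Remove it, if there is one, and add the columns $i(p)$ and $i(p_1)$. All remaining old members are at least $i(p_2)$, so the new set is admissible for $(p,q)$. It is strictly larger than the old one. Hence $(p',q')$ has smaller weight than $(p,q)$. □

These lemmas give the main theorem.

**Theorem 12** *It is decidable whether two given c-deterministic grammars generate the same language. Moreover, there is a computable function $f$ such that any two inequivalent c-deterministic grammars of size at most $n$ differ on a string of length at most $f(n)$.*

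*Proof.* By Lemma 11, *EQ* halts, and its output is correct on c-deterministic grammars.

Up to renaming of symbols, there are finitely many pairs of grammars of size at most $n$. Run *EQ* on all of them, whether c-deterministic or not. It halts on each, again by Lemma 11. Let $f(n)$ be the greatest length of a string that it outputs, or 0 if it outputs none. □

## 5. Relationships to Other Classes and Problems

We first return to the question in the Introduction.

**Corollary 13** *There is an algorithm which, given a c-deterministic grammar $G$, acts as a MAT for the class of c-deterministic grammars and returns shortest counterexamples. It is also decidable, given such a $G$ and two contexts, whether $x\backslash L(G)/z=x'\backslash L(G)/z'$.*

*Proof.* Parsing answers membership queries, and *EQ* answers equivalence queries.

For the second statement, empty derivatives can be detected, so assume that both are nonempty. Eliminate unit rules. Take as nonterminals the terms of size at most $\max\{|xz|,|x'z'|\}$ whose languages are nonempty, and take their boxes as rules. This construction is effective. By induction on the length of strings and the size of terms, each nonterminal $U$ generates $L(U)$. Condition (C) holds by the definition of a box. Apply Theorem 12 with the start symbols $(x,S,z)$ and $(x',S,z')$. □

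Next, consider a finite automaton that reads its input from both ends until the input is exhausted. Suppose that its state determines which end is read, and that the state and the letter determine the next state. These are the *deterministic linear automata* of Ref. 11); see also the deterministic biautomata of Ref. 9).

**Corollary 14** *Equivalence is decidable for deterministic linear automata.*

*Proof.* Turn a transition from $A$ to $B$ on $a$ into the rule $A\to aB$ or $A\to Ba$, according to the end that is read. Add $A\to a$ if $B$ is accepting. Determinism gives (C). Remove useless nonterminals, and treat empty languages and the string $\lambda$ separately. □

A deterministic two-tape automaton can be simulated by such a machine, on the first tape followed by the reversed second tape, with the end markers between them. Thus Bird's theorem (Ref. 3)) is a linear case of Theorem 12.

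**Example 1** The grammar $Q\to aQa\mid bQb\mid aa\mid bb$ for the even palindromes satisfies (C). Its language is not deterministic. Nor is it congruential, since no two distinct strings have the same contexts in it.

Now add the rules $S\to[S\#S]\mid\langle Q\rangle$, with $S$ as the start symbol. No string of $L(S)$ is a proper prefix or suffix of another, so (C) still holds. This grammar has branching recursion, and neither its language nor the reversal of its language is deterministic. □

*Note.* The grammar for arithmetic expressions offered as an example in Ref. 14) does not satisfy the definition given there. The context formed by a pair of parentheses admits the string "id)+(id", which is not an expression. The if-then-else grammar there fails for a similar reason. Theorem 12 concerns the class as defined.

Finally, routine reductions show that the neighbouring problems are undecidable.

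**Proposition 15** *The following are undecidable:*

1. *equivalence of a c-deterministic grammar and an arbitrary grammar;*
2. *inclusion between the languages of two c-deterministic grammars;*
3. *whether a given grammar is c-deterministic.*

*Proof.* The language $\Sigma^+$ has the c-deterministic grammar with rules $S\to aS\mid a$ for $a\in\Sigma$. So statement 1 follows from the undecidability of universality (Ref. 7)).

For a morphism $h$ on an alphabet $\Delta$, put $D_h=\{x\,\#\,h(x)^R\mid x\in\Delta^+\}$, where $R$ denotes reversal. Both $D_h$ and its complement are accepted by deterministic linear automata, so both have c-deterministic grammars. An instance $(g,h)$ of Post's correspondence problem has no solution iff $D_g$ is included in the complement of $D_h$. This proves statement 2.

For statement 3, let $A_g$ and $A_h$ be the start symbols of disjoint c-deterministic grammars for $D_g$ and $D_h$. Using new letters $c,c_1,c_2$, add the rules $S\to A_gcB_1\mid A_hcB_2$, $B_1\to c_1$ and $B_2\to c_2$. The result satisfies (C) iff $D_g\cap D_h=\emptyset$. □

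By statement 1, Corollary 13 cannot be extended to a teacher that accepts arbitrary context-free conjectures. By statement 3, c-determinism in Theorem 12 is a promise about the input, which no algorithm can check.

## 6. Conclusion

We have shown that equivalence of c-deterministic grammars is decidable. Together with Ref. 10), this gives a computable minimally adequate teacher both for the class defined through the contexts of nonterminals and for the class defined through their strings. The proof also shows that every true equivalence between c-deterministic grammars is provable in Peano arithmetic from the assumption that they are c-deterministic.

Two questions are not settled here. First, the function $f$ in Theorem 12 is obtained by search, and we have no explicit bound on it or on the running time of *EQ*. Second, the learner of Ref. 14) uses an extended MAT and may conjecture grammars outside the class, which Corollary 13 does not cover. It would be interesting to know whether some polynomial-time learner for this class asks only equivalence queries that an algorithm can answer.
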